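# Fast Rates for Adversarial Imitation Learning at the Optimal Temperature Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial imitation learning (AIL) with a quadratic reward penalty and a KL policy penalty of temperature $\tau$, under general value function approximation. For $K$ episodes and $N$ demonstrations, Zhou, Li, Braverman and Zhang (2026) bound the cumulative dual gap by $\widetilde O(1+K/N+1/\tau)$, which diverges as $\tau\to0$. For convex reward classes that contain zero, we give a model-free algorithm with regret
$$\widetilde O\Big(1+\frac KN+\min\Big\{\sqrt{\tau K},\ \frac1\tau\Big\}\Big)\qquad\text{for every }\tau\ge0,$$
and we prove a matching lower bound. Reward regularization alone therefore gives a $\widetilde O(1/K+1/N)$ dual gap. The minimax regret is not monotone in the temperature: its online part peaks at $K^{1/3}$ when $\tau\asymp K^{-1/3}$. In the $1/\tau$ regime, our bound also lowers the horizon factor from $H^5$ to $H^4$ and needs no bonus class.

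## 1 Introduction

Adversarial imitation learning trains a policy against a reward that is fitted to separate the learner from an expert. Practical methods regularize both players. GAIL, IQ-Learn and LS-IQ all penalize the reward and add an entropy term for the policy (Ho and Ermon, 2016; Garg et al., 2021; Al-Hafez et al., 2023).

Zhou et al. (2026) recently showed that the two regularizers together give a $\widetilde O(1/K+1/N)$ dual gap. In their proof, reward curvature absorbs sampling noise, while policy curvature makes the planning error quadratic at the price of a factor $1/\tau$. Their theorem gives no guarantee at $\tau=0$. Running their algorithm at an artificial temperature trades $1/\tau$ against a bias of order $\tau K$, which leaves $\sqrt K$ regret. This leads to the question:

> *Is policy regularization needed for fast rates in AIL, and how does the optimal regret depend on its strength?*

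We settle both parts, for the same objective and the same notion of regret. Our contributions are as follows.

**Fast rates without policy regularization.** Theorem 1 replaces $1/\tau$ by $\min\{\sqrt{\tau K},1/\tau\}$. The online part of the regret is polylogarithmic for $0\le\tau\le1/K$, and it is $\widetilde O(K^{1/3})$ at every temperature. The expert may be stochastic, and we use no policy class or model class.

**A matching lower bound.** Theorem 2 shows that the joint dependence on $K$, $N$ and $\tau$ is optimal, up to logarithmic factors and an additive constant. In particular, a weak KL penalty makes the game polynomially harder than no penalty.

**Planning with a second-moment test.** The learned reward is small on past trajectories. If the candidate value functions are also small there, Bellman backups can be estimated very accurately. If one of them is large, it shows where the past policies can be improved. Our planner tests which case holds and exploits it.

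## 2 Related Work

Table 1 compares the guarantees for the regularized objective.

**Table 1.** Online part of the regret for fixed reward regularization and $\tau\le H$, up to logarithms. Here $d$ and $d_{\mathcal R}$ are the eluder dimensions of the value and reward classes, and $\kappa$ is the expert's KL cost. The quantities $L$, $L_{\mathcal R}$ and $L_{\mathcal B}$ are log-covering numbers of the value and reward classes, the reward class, and the value and bonus classes.

| Result | $\tau=0$ | $\tau>0$ |
|---|---|---|
| Zhou et al. (2026) | none | $H(d_{\mathcal R}+L_{\mathcal R})+H^5dL_{\mathcal B}/\tau$ |
| **Theorem 1** ($0\in\mathcal R$) | $H^3d^2L$ | $\min\{H^3d^2L+\sqrt{H^3d^2L\,\kappa\tau K},\ H^4dL/\tau\}$ |
| **Theorem 2** (lower bound) | – | $\min\{\sqrt{\tau K},1/\tau\}$ for $1/K\le\tau\le1/20$ |

**Finite-sample imitation learning.** For the unregularized imitation gap, Xu et al. (2024) prove square-root rates with general function approximation, and Li et al. (2026) prove second-order bounds using a class of transition models. Log-loss cloning attains squared Hellinger error $\widetilde O(1/N)$ when a policy class contains the expert (Foster et al., 2024). Schlaginhaufen and Kamgarpour (2026) obtain a $1/N$ rate for entropy-regularized inverse RL with linear rewards. The closest work is Zhou et al. (2026). From it we take the objective, the shaped reward, and the use of leftover curvature to cancel sampling variance.

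**KL-regularized reinforcement learning.** Zhao et al. (2025) show that pointwise optimism makes the planning error quadratic, and our $1/\tau$ bound refines their argument. In the generative-model setting, Liu (2026) also saves a horizon factor by treating the stages jointly. Our lower bound uses the same two-point $\log\cosh$ inequality as that paper. For a fixed reward, weak regularization gives $\sqrt K$ regret (Ji et al., 2026), in contrast with what we find for AIL.

**Algorithmic tools.** Our squared-loss test is that of GOLF (Jin et al., 2021), and our second test is a weighted residual constraint of the kind used by Zanette and Wainwright (2022). The $\ell_1$ pigeonhole argument adapts Russo and Van Roy (2013) and Liu et al. (2022). Rolling in with an old policy is familiar from Kakade and Langford (2002). The reward update is exponential weights on a quadratic surrogate, as in van Erven and Koolen (2016), keeping a negative term as in van der Hoeven et al. (2023).

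## 3 Preliminaries

We work in an episodic MDP with horizon $H$, unknown transitions $P_h$ and a fixed initial state. We write $z=(s,a)$. To avoid measurability questions, states are countable and actions are finite; no bound depends on their number. The learner receives $N$ independent trajectories of an expert $\pi^E$ and then plays $K$ episodes. The reward class $\mathcal R$ is convex and consists of tuples $r=(r_h)_{h\le H}$ with values in $[-1,1]$.

**Regularized objective.** Fix $\alpha>0$, $\omega\in(0,1)$, $\tau\ge0$ and a reference policy $\pi^{\rm ref}$. Put $\alpha_E=\alpha\omega$ and $\alpha_L=\alpha(1-\omega)$, and define
$$c(\pi)=\tau\,\mathbb E_\pi\sum_h{\rm KL}\big(\pi_h(\cdot|s_h)\,\|\,\pi_h^{\rm ref}(\cdot|s_h)\big),\qquad J_r(\pi)=\mathbb E_\pi\sum_hr_h(z_h)-c(\pi).$$
Write $c(\pi^E)=\tau\kappa<\infty$. A uniform reference has $\kappa\le H\log|\mathcal A|$. When $\tau=0$, all KL costs are taken to be zero. The payoff is
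$$\mathcal L(\pi,r)=J_r(\pi^E)-J_r(\pi)-\psi_\pi(r),\qquad \psi_\pi(r)=\tfrac12\sum_h\big(\alpha_E\mathbb E_{\pi^E}r_h^2+\alpha_L\mathbb E_\pi r_h^2\big).$$
In episode $k$ the learner announces $r_k\in\mathcal R$ and executes a Markov policy $\pi_k$. As in Zhou et al. (2026), we measure
$${\rm Regret}(K)=\sup_{r\in\mathcal R}\sum_k\mathcal L(\pi_k,r)-\inf_\pi\sum_k\mathcal L(\pi,r_k),$$
$${\rm Gap}(\hat\pi,\hat r)=\sup_{r\in\mathcal R}\mathcal L(\hat\pi,r)-\inf_\pi\mathcal L(\pi,\hat r).$$
For a mixture of policies, $\mathcal L$, $J$ and $\psi$ are averaged over the mixture.

Define the shaped reward $u_{r,h}=r_h+\alpha_Lr_h^2/2$ and the expert term $A(r)=\sum_h\mathbb E_{\pi^E}[r_h-\alpha_Er_h^2/2]$. Then
$$\mathcal L(\pi,r)=A(r)-J_{u_r}(\pi)-\tau\kappa.\tag{1}$$
We use the constants
$$M=H\Big(1+\frac{\alpha_L}2\Big),\qquad\Lambda_E=\frac{H(1+\alpha_E)^2}{\alpha_E},\qquad\Lambda=\Lambda_E+\frac{H(1+\alpha_L)^2}{\alpha_L}.$$
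They satisfy $M\le H(2+\alpha_E+\alpha_L)\le\Lambda$, and all three are $\Theta(H)$ for fixed $\alpha,\omega$.

**Function approximation.** Each class $\mathcal F_h$ consists of functions of $z$ with values in $[-2M,2M]$. Let
$$({\rm soft}_hQ)(s)=\tau\log\mathbb E_{a\sim\pi_h^{\rm ref}(\cdot|s)}e^{Q(s,a)/\tau}.$$
The *Gibbs rule* of $Q$ is proportional to $\pi^{\rm ref}_he^{Q/\tau}$. At $\tau=0$ these mean $\max_aQ(s,a)$ and a greedy rule. For $f\in\mathcal F_h$, set $v_f={\rm soft}_h({\rm clip}\,f)$, where clipping is to $[-M,M]$.

**Definition 1 (Generalized eluder dimension; Agarwal et al., 2023).** For $\lambda>0$,
$$\dim_K(\mathcal F_h,\lambda)=\sup_{z_1,\dots,z_K}\sum_{k=1}^K\min\Big\{1,\sup_{e\in\mathcal F_h-\mathcal F_h}\frac{e(z_k)^2}{\lambda+\sum_{j<k}e(z_j)^2}\Big\}.$$
We put $d_\lambda=1+H^{-1}\sum_h\dim_K(\mathcal F_h,\lambda)$ and $d=d_{M^2/K^2}$.

**Definition 2 (Covering numbers).** Let $\mathcal N_{\mathcal R}(\epsilon)$ and $\mathcal N_{\mathcal F}(\epsilon)$ be the largest stagewise sup-norm covering numbers, assumed finite. For $\delta\in(0,1)$ and a sufficiently large universal constant $C_0$, let
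$$L=C_0\log\frac{2HK\,\mathcal N_{\mathcal R}(1/K)\,\mathcal N_{\mathcal F}(M/K)}\delta,\qquad L_E=C_0\log\frac{2HN\,\mathcal N_{\mathcal R}(1/N)}\delta .$$

## 4 Moment-Tested Adversarial Imitation Learning

The algorithm maintains a *working reward* $q_k$, plans for it, and announces either $q_k$ or $0$.

Let $\widehat A$ be the empirical version of $A$ on the demonstrations. For the trajectory $(z_{j,h})_h$ of episode $j$, put
$$\hat g_j(r)=\widehat A(r)-\sum_hu_{r,h}(z_{j,h}),\qquad\|r\|_j^2=\sum_hr_h(z_{j,h})^2,$$
$$\hat c_j=\tau\sum_h{\rm KL}\big(\pi_{j,h}(\cdot|s_{j,h})\,\|\,\pi_h^{\rm ref}(\cdot|s_{j,h})\big).$$

**Phase I: Reward learning.** Fix a $2/K$-net $\mathcal R_0\subseteq\mathcal R$ that contains $0$ and has at most $1+\mathcal N_{\mathcal R}(1/K)^H$ elements. One obtains it by taking a point of $\mathcal R$ from each nonempty product of stagewise $1/K$-balls. Let $q_k$ be the mean of the distribution $p_k$ on $\mathcal R_0$ given by
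$$p_k(r)\propto\exp\Big(\frac1{4\Lambda}\sum_{j<k}m_j(r)\Big),\qquad m_j(r)=\hat g_j(r)-\hat g_j(q_j)+\frac{\alpha_L}4\|r-q_j\|_j^2.\tag{2}$$
The payoff observed so far sets the planner's thresholds. With $\rho=4H\Lambda L$, let
$$S_k=2\rho+\sum_{j<k}\big(\hat g_j(q_j)+\hat c_j\big),\qquad B_k=800\Lambda S_k,\qquad\beta_k=41\sqrt{\Lambda S_kL}.\tag{3}$$
Appendix B.2 shows that $S_k\ge\rho$ on every sample path.

**Phase II: Backward planning.** Let $\mathcal W_h$ consist of the functions ${\rm sign}(f-f')$, where $f,f'$ range over a fixed minimal $M/K$-net of $\mathcal F_h$. Given a continuation value $v$, form the targets $y_j=u_{q_k,h}(z_{j,h})+v(s_{j,h+1})$. A pair $(f,v)$ *passes* at stage $h$ if both of the following hold:
$$\max_{e\in\mathcal W_h}\Big|\sum_{j<k}e(z_{j,h})\big(f(z_{j,h})-y_j\big)\Big|\le\beta_k,\tag{4}$$
$$\sum_{j<k}\big(f(z_{j,h})-y_j\big)^2\le\inf_{f'\in\mathcal F_h}\sum_{j<k}\big(f'(z_{j,h})-y_j\big)^2+10M^2L.\tag{5}$$

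**Algorithm 1 (Moment-Tested AIL).** For $k=1,\dots,K$:

1. Compute $q_k$, $B_k$ and $\beta_k$ by (2) and (3). Set $\mathcal V_{H+1}=\{0\}$.
2. For $h=H,\dots,1$:
   - Let $\mathcal C_h=\{f\in\mathcal F_h:(f,v)\text{ passes for some }v\in\mathcal V_{h+1}\}$.
   - Let $\bar Q_h=\sup_{f\in\mathcal C_h}{\rm clip}\,f$ pointwise (zero if $\mathcal C_h$ is empty), and let $\sigma_h$ be its Gibbs rule.
   - If $h\ge2$ and some $f\in\mathcal C_h$ has $\sum_{j<k}(v_f(s_{j,h}))_+^2>B_k$, declare a **switch at $h$** and leave the loop.
   - Otherwise let $\mathcal V_h=\{v_f:f\in\mathcal C_h,\ \sum_{j<k}v_f(s_{j,h})^2\le2B_k\}$.
3. If there was no switch, set $\pi_k=(\sigma_1,\dots,\sigma_H)$ and $r_k=q_k$. After a switch at $h$, draw $I$ uniformly from $[k-1]$, and set $\pi_k=(\pi_{I,1},\dots,\pi_{I,h-1},\sigma_h,\dots,\sigma_H)$ and $r_k=0$.
4. Execute $\pi_k$.

Return $\bar\pi_K={\rm Unif}\{\pi_1,\dots,\pi_K\}$ and $\bar r_K=K^{-1}\sum_kr_k$.

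No switch can occur when $k=1$. The algorithm does not need to know $\kappa$ or any eluder dimension.

## 5 Theoretical Analysis

**Assumption 1 (Zero reward).** The convex class $\mathcal R$ contains $0$.

**Assumption 2 (Bellman completeness).** For all $r\in\mathcal R$, $h<H$ and $f\in\mathcal F_{h+1}$, we have $u_{r,h}+P_hv_f\in\mathcal F_h$ and $u_{r,H}\in\mathcal F_H$.

Assumption 2 is the completeness condition of Zhou et al. (2026) with their bonus class replaced by $\{0\}$. They do not impose Assumption 1, and Remark 3 shows that our improvement is impossible without it.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $D=H^2\Lambda d^2L\log^2(4K)$. For every $\tau\ge0$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $\lambda>0$,
$${\rm Regret}(K)\le C\left(\frac{K\Lambda_EL_E}N+H\Lambda L+\min\Big\{D+\sqrt{D\kappa\tau K},\ \frac{H^2(\lambda+M^2L)\,d_\lambda}{\min\{\tau,M\}}\Big\}\right).$$
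Here $C$ is a universal constant, and the second entry of the minimum is $+\infty$ when $\tau=0$.

**Corollary 1 (Sample complexity).** On the same event, $\Gamma:={\rm Gap}(\bar\pi_K,\bar r_K)\le{\rm Regret}(K)/K$. Hence $\Gamma\le\epsilon$ whenever
$$N\gtrsim\frac{\Lambda_EL_E}\epsilon,\qquad K\gtrsim\frac{H\Lambda L}\epsilon+\min\Big\{\frac D\epsilon+\frac{D\kappa\tau}{\epsilon^2},\ \frac{H^2(\lambda+M^2L)d_\lambda}{\min\{\tau,M\}\,\epsilon}\Big\},$$
with the complexities evaluated at these $K$ and $N$. If $\tau=0$, the ordinary imitation gap of every $r\in\mathcal R$ satisfies
$$J_r(\pi^E)-J_r(\bar\pi_K)\le2\sqrt{\Gamma\,\psi_{\bar\pi_K}(r)}+2\Gamma .$$

For the lower bound, call an instance *small* if:

- it has $H=3$, at most five states, two actions and a uniform reference;
- $\alpha=2$ and $\omega=1/2$;
- $\mathcal R=\{tr^\circ:|t|\le1\}$ for a known $r^\circ$;
- $\mathcal F_h$ contains all functions into $[-2M,2M]$.

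Small instances satisfy both assumptions. They have $\kappa\le3\log2$, and $d$, $L$ and $L_E$ are logarithmic.

**Theorem 2.** There is a universal $c_0>0$ with the following property. Consider any algorithm that uses $N$ demonstrations and $K$ episodes, and returns a mixture $\hat\pi$ and a reward $\hat r\in\mathcal R$.

(a) For every $\tau\ge0$, some small instance has $\mathbb E\,{\rm Gap}(\hat\pi,\hat r)\ge c_0/N$.

(b) For $1/K\le\tau\le1/20$ and every $N$, some small instance has
$$\mathbb E\,{\rm Gap}(\hat\pi,\hat r)\ge\frac{c_0}K\min\Big\{\sqrt{\tau K},\frac1\tau\Big\}.$$

**Remark 1 (The minimax rate).** Outside the range in (b), the minimum is at most $20$. Combine Theorem 2 with Theorem 1 at $\delta=1/(2K)$. For all $\tau\ge0$, the minimax expected regret $\mathfrak R$ over small instances then satisfies
$$1+\mathfrak R=\widetilde\Theta\big(1+K/N+\min\{\sqrt{\tau K},1/\tau\}\big).$$
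Thus $\widetilde O(1/\epsilon)$ episodes suffice both at $\tau=0$ and at constant $\tau$, whereas $\tau\asymp\sqrt\epsilon$ requires $\widetilde\Theta(\epsilon^{-3/2})$ episodes.

**Remark 2 (Comparison and limitations).** The planning term of Zhou et al. (2026) is $\widetilde O(H^3(\lambda+M^2L_{\mathcal B})d_\lambda/\tau)$. For $\tau\le M$, the second entry of our minimum saves a factor $H$ and involves a cover of the reward class in place of the bonus class. The expert terms agree up to logarithms. Our result is statistical: Algorithm 1 searches over version spaces and a net, and we do not claim that it is computationally efficient. We also do not claim optimal powers of $H$ or $d$.

**Remark 3 (The zero reward is needed).** If $\mathcal R$ is a nonzero singleton, the problem is ordinary reinforcement learning. Appendix D shows that the regret at $\tau=0$ can then be $\Omega(\sqrt K)$.

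## 6 Proof Sketch

We suppress $H$, the complexity measures and logarithms. Complete proofs are in the appendices.

**The working reward is small.** Exponential weights has logarithmic regret, and $q_k$ does nearly as well as $0$ on past surrogate payoffs. Comparing with $q_k/2$ gives $\sum_{j<k}\|q_k\|_j^2\lesssim S_k$. So, on average, past policies have payoff, KL cost and squared return of order at most $S_k/k$.

**Small values give accurate backups.** Every continuation value in use has empirical sum of squares $O(S_k)$. Test (4) therefore bounds the in-sample $\ell_1$ Bellman error by $\sqrt{S_k}$, where least squares gives only $\sqrt k$. An $\ell_1$ pigeonhole argument bounds the total planning error by $\sqrt{S^*}$, where $S^*=\max_{k\le K}S_k$.

**Large values give improvement.** Suppose the positive part of a candidate value has a large second moment at stage $h$. Past returns are small, so the candidate must substantially exceed the values of the past policies. Up to planning error, switching to $\sigma$ at stage $h$ gains a large multiple of $S_k/k$. This brings the expected payoff below zero, which is the optimal payoff against the announced reward $r_k=0$.

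**Closing the recursion.** The expert has payoff at most $\tau\kappa+\widetilde O(1/N)$ against every reward. Hence
$$S^*\lesssim1+\tau K+K/N+\sqrt{S^*}.$$
The planning error $\sqrt{S^*}$ is therefore of order at most $1+\sqrt{\tau K}+K/N$. Test (5) and pointwise optimism give the $1/\tau$ bound for the same run.

## 7 Conclusion

A quadratic reward penalty suffices for fast rates in model-free AIL. With a KL penalty of temperature $\tau$, the optimal regret acquires a further term of order $\min\{\sqrt{\tau K},1/\tau\}$. An oracle-efficient algorithm with this guarantee, and the optimal dependence on $H$ and $d$, remain open.

## Appendix A. Properties of KL-Regularized RL

Fix a reward $u$ with $|u_h|\le M/H$. Let $V_h^\pi$ be the regularized value of $\pi$ from stage $h$. We use the following standard facts (see Zhou et al., 2026, Appendix B).

The optimal values satisfy $Q_h^*=u_h+P_hV_{h+1}^*$ and $V_h^*={\rm soft}_hQ_h^*$, and both are bounded by $M$ in absolute value. The Gibbs rules of $Q^*$ form an optimal policy $\pi^*$. For $\tau>0$,
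$$V_h^*(s)-V_h^\pi(s)=\tau\,\mathbb E_\pi\Big[\sum_{t\ge h}{\rm KL}\big(\pi_t(\cdot|s_t)\|\pi_t^*(\cdot|s_t)\big)\,\Big|\,s_h=s\Big].\tag{6}$$

The map ${\rm soft}_h$ is monotone and $1$-Lipschitz in the sup norm. The Gibbs rule $\sigma$ of $Q$ satisfies ${\rm soft}_hQ=\mathbb E_\sigma Q-\tau{\rm KL}(\sigma\|\pi_h^{\rm ref})$. So every rule played by Algorithm 1 has KL cost at most $2M$ at every state.

**Lemma 1 (Optimistic roll-out).** Let $\bar V_t={\rm soft}_t\bar Q_t$ and $\bar V_{H+1}=0$, and let $\sigma_t$ be the Gibbs rule of $\bar Q_t$. Suppose that for all $t\ge h$,
$$Q_t^*\le\bar Q_t\le u_t+P_t\bar V_{t+1}+w_t,\qquad w_t\ge0.$$
Put $W_t=\sum_{i\ge t}w_i(z_i)$. Then $\bar V_h-V_h^*$ and $V_h^*-V_h^\sigma$ both lie in $[0,\mathbb E_\sigma[W_h|s_h]]$. If $\tau>0$, also
$$V_h^*-V_h^\sigma\le\mathbb E_\sigma[W_h^2|s_h]/(2\tau).$$

*Proof.* The Gibbs identity gives $\bar V_t-V_t^\sigma\le\mathbb E_{\sigma_t}[w_t+P_t(\bar V_{t+1}-V_{t+1}^\sigma)]$. Hence $\bar V_t-V_t^\sigma\le\mathbb E_\sigma[W_t|s_t]$. Since $V_t^\sigma\le V_t^*\le\bar V_t$, the first claim holds at every stage $t\ge h$.

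Now let $\tau>0$, and put $x_t=\bar Q_t-Q_t^*\ge0$ and $y_t=\bar V_t-V_t^*\ge0$. The function $\phi(x)=x+\tau e^{-x/\tau}-\tau$ is convex, has $\phi(0)=0$, and satisfies $0\le\phi'(x)\le x/\tau$ for $x\ge0$.

From $\pi_t^*=\sigma_te^{(y_t-x_t)/\tau}$ we get $\mathbb E_{\sigma_t}e^{-x_t/\tau}=e^{-y_t/\tau}$. Therefore
$$\tau{\rm KL}(\sigma_t\|\pi_t^*)=\mathbb E_{\sigma_t}x_t-y_t=\mathbb E_{\sigma_t}\phi(x_t)-\phi(y_t).$$
Since $x_t\le w_t+P_ty_{t+1}$, Jensen's inequality and the bound on $\phi'$ give
$$\phi(x_t)\le P_t\phi(y_{t+1})+\frac{w_t^2+2w_tP_ty_{t+1}}{2\tau}.$$
Substitute both displays into (6). The $\phi$ terms telescope to $-\phi(y_h)\le0$. To finish, use $y_{t+1}\le\mathbb E_\sigma[W_{t+1}|s_{t+1}]$ and $\sum_{t\ge h}(w_t^2+2w_tW_{t+1})=W_h^2$. ∎

## Appendix B. Proof of Theorem 1

**Proof conventions.** The letter $C$ denotes universal constants. Define the empirical game
$$G(\pi,r)=\widehat A(r)-J_{u_r}(\pi),\qquad g_j(r)=\widehat A(r)-\mathbb E_{\pi_j}\sum_hu_{r,h}(z_h),$$
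so that $G(\pi_j,r)=g_j(r)+c(\pi_j)$. Put $\eta_N=\Lambda_EL_E/N$ and $\|r\|_E^2=N^{-1}\sum_{i,h}r_h(z_h^i)^2$, where $z^i_h$ are the expert's pairs. Let $\mathbb E_k$ condition on the demonstrations and on the episodes before $k$, but not on the index $I$ drawn in episode $k$.

Define the widths
$$w_{k,h}(z)=\sup\Big\{|e(z)|:e\in\mathcal F_h-\mathcal F_h,\ \sum_{j<k}|e(z_{j,h})|\le3\beta_k,\ \sum_{j<k}e(z_{j,h})^2\le40M^2L\Big\}.$$
They take values in $[0,4M]$. All concentration bounds come from one Freedman-type inequality.

**Lemma 2.** Consider a family of adapted processes $(X_j)_{j\le n}$ bounded by $R$, with conditional means $\mu_j$. Suppose each process is uniformly within $4R/n$ of a member of a fixed subfamily of size $m$. Let $L'\ge22\log(4nm/\delta')$. With probability at least $1-\delta'$, for every process and every initial segment of indices,
$$\Big|\sum(X_j-\mu_j)\Big|\le\sqrt{L'\sum X_j^2}+RL'.\tag{7}$$
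For nonnegative processes, this implies
$$\sum\mu_j\le2\sum X_j+3RL',\qquad\sum X_j\le2\sum\mu_j+3RL'.\tag{8}$$

*Proof.* For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. So $\exp\sum_j(\gamma(X_j-\mu_j)-\gamma^2X_j^2)$ is a supermartingale whenever $|\gamma|\le1/(2R)$.

Put $l=\log(4nm/\delta')\ge1$ and $T=\sum X_j^2\le nR^2$. Apply Ville's inequality to each member of the subfamily and each $\gamma=\pm2^{-i}/R$ with $i\in[n]$. This gives $|\sum(X_j-\mu_j)|\le|\gamma|T+l/|\gamma|$. The largest grid point not exceeding $\sqrt{l/T}$ yields the bound $3\sqrt{lT}+2Rl$.

Passing to the whole family changes the left side by at most $8R$ and $\sqrt T$ by at most $4R$. This proves (7). For (8), use $\sqrt{L'T}\le\frac12\sum X_j+\frac12RL'$. ∎

We apply Lemma 2 at each stage $h$ to the following families, with the bound $R$ in brackets. In (a)–(d), $n=K$ and $L'=L$.

- **(a)** Given the past and $\pi_j$: the differences $u_{r,h}(z_{j,h})-u_{q,h}(z_{j,h})$ for $r\in\mathcal R$, once with $q=q_j$ and once with $q=0$ $[2(1+\alpha_L)]$.
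- **(b)** Given the past and $\pi_j$: $r_h(z_{j,h})^2$ for $r\in\mathcal R$ $[1]$; $(v_f(s_{j,h}))_\pm^2$ for $f\in\mathcal F_h$ $[M^2]$; and $\hat c_j$ $[2HM]$.
- **(c)** Given everything up to $z_{j,h}$: the products $e(z_{j,h})v_f(s_{j,h+1})$ for $f\in\mathcal F_{h+1}$, with $e\in\mathcal W_h$ $[M]$ or $e\in\mathcal F_h-\mathcal F_h$ $[4M^2]$.
- **(d)** Under $\mathbb E_j$: $w_{j,h}(z_{j,h})$ $[4M]$, its square $[16M^2]$, and five single processes specified in Appendix B.3.2.
- **(e)** Over the demonstrations, with $n=N$ and $L'=L_E$: the difference of $r_h-\alpha_Er_h^2/2$ between two rewards $[2(1+\alpha_E)]$; and $r_h^2$ $[1]$.

There are $O(H)$ families. The covers in Definition 2 supply subfamilies of size at most $\mathcal N_{\mathcal R}^2$ or $\mathcal N_{\mathcal F}^3$. For $C_0$ large, all the conclusions hold together with probability at least $1-\delta$. **We work on this event from now on.** The bounds are uniform, so they apply to data-dependent members of each family.

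### B.1 Main Proof of Theorem 1

The first lemma passes from the true game to the empirical game.

**Lemma 3 (Expert data).** For all $r\in\mathcal R$, we have $G(\pi^E,r)\le\tau\kappa+4\eta_N$. Moreover, ${\rm Regret}(K)\le2\widehat R+3K\eta_N$, where $\widehat R$ is the regret with $G$ in place of $\mathcal L$.

*Proof.* The map $x\mapsto x-\alpha_Ex^2/2$ is $(1+\alpha_E)$-Lipschitz on $[-1,1]$. Apply (7) to family (e), use AM–GM, and sum over stages. For all $r,r'\in\mathcal R$,
$$|(A-\widehat A)(r)-(A-\widehat A)(r')|\le\tfrac{\alpha_E}4\|r-r'\|_E^2+3\eta_N.\tag{9}$$
By (8), $\frac{\alpha_E}4\|r\|_E^2\le\frac{\alpha_E}2\sum_h\mathbb E_{\pi^E}r_h^2+\eta_N$. The first claim follows from (9) with $r'=0$, because
$$G(\pi^E,r)=(\widehat A-A)(r)-\tfrac\alpha2\sum_h\mathbb E_{\pi^E}r_h^2+\tau\kappa.$$

For the second claim, let $\bar G(r)=K^{-1}\sum_kG(\pi_k,r)$ and $G_*=\inf_\pi\sum_kG(\pi,r_k)$. Then $G_*\le\sum_k\bar G(r_k)$ and $K\sup_r\bar G(r)=\widehat R+G_*$. Since $\bar G$ is a concave quadratic, every $r\in\mathcal R$ satisfies
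$$\widehat R+G_*\ge\sum_k\bar G\Big(\frac{r+r_k}2\Big)\ge\frac K2\bar G(r)+\frac{G_*}2+\frac{\alpha_E}8\sum_k\|r-r_k\|_E^2.$$
Thus $K\bar G(r)-G_*\le2\widehat R-\frac{\alpha_E}4\sum_k\|r-r_k\|_E^2$. By (1),
$${\rm Regret}(K)=\sup_r\Big\{K\bar G(r)-G_*+\sum_k\big[(A-\widehat A)(r)-(A-\widehat A)(r_k)\big]\Big\}.$$
Applying (9) with $r'=r_k$ cancels the quadratic terms. ∎

The next two lemmas are proved in Appendices B.2 and B.3.

**Lemma 4 (Reward learning).** We have $\sup_r\sum_k[G(\pi_k,r)-G(\pi_k,q_k)]\le2\rho$. For $j<k$, put $Y_{k,j}=\mathbb E_{\pi_j}\big(\sum_h|u_{q_k,h}(z_h)|\big)^2$. Then for every $k$,
$$\sum_{j<k}g_j(q_k)\le4S_k,\qquad\sum_{j<k}c(\pi_j)\le2S_k,\qquad\sum_{j<k}Y_{k,j}\le33\Lambda S_k,\tag{10}$$
$$\rho\le S_k\le2\sum_{j<k}G(\pi_j,q_j)+7\rho.\tag{11}$$

**Lemma 5 (Policy planning).** Let $S^*=\max_{k\le K}S_k$. For all $n\le K$ and $\lambda>0$,
$$\sum_{k\le n}\Big[G(\pi_k,q_k)-\inf_\pi G(\pi,r_k)\Big]\le C\rho+C\min\Big\{\sqrt{DS^*},\ \frac{H^2(\lambda+M^2L)d_\lambda}{\min\{\tau,M\}}\Big\}.$$

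*Proof of Theorem 1.* By Lemma 3, $\inf_\pi G(\pi,r_k)\le\tau\kappa+4\eta_N$. Combining this with (11) and Lemma 5 gives
$$S^*\le2K(\tau\kappa+4\eta_N)+C\rho+C\sqrt{DS^*}.$$
Since $\rho\le4D$, it follows that $S^*\le C(K\tau\kappa+K\eta_N+D)$. Hence
$$\sqrt{DS^*}\le C\big(\sqrt{D\kappa\tau K}+D+K\eta_N\big).\tag{12}$$
An infimum of a sum is at least the sum of the infima, so Lemma 4 gives
$$\widehat R\le2\rho+\sum_k\Big[G(\pi_k,q_k)-\inf_\pi G(\pi,r_k)\Big].$$
Apply Lemma 5 with $n=K$, then (12), then Lemma 3. ∎

### B.2 Proof of the Reward-Learning Bound

*Proof of Lemma 4.*

**Regret of the surrogate.** Let $x_j(r)$ be the derivative of $\hat g_j$ at $q_j$ in the direction $r-q_j$. Then $|x_j(r)|\le2H(2+\alpha_E+\alpha_L)\le2\Lambda$. By Cauchy–Schwarz,
$$x_j(r)^2\le\Lambda\big(\alpha_E\|r-q_j\|_E^2+\alpha_L\|r-q_j\|_j^2\big).$$
Expanding the quadratic $\hat g_j$ gives
$$m_j(r)=x_j(r)-\tfrac{\alpha_E}2\|r-q_j\|_E^2-\tfrac{\alpha_L}4\|r-q_j\|_j^2\le x_j(r)-\frac{x_j(r)^2}{4\Lambda}.$$
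Hence $e^{m_j(r)/(4\Lambda)}\le1+x_j(r)/(4\Lambda)$. The right side has mean $1$ under $p_j$, because $q_j$ is the mean of $p_j$.

Write $\Phi=\sum_{j<k}m_j$. By induction on $k$, $\sum_{r\in\mathcal R_0}e^{\Phi(r)/(4\Lambda)}\le|\mathcal R_0|$. Each $m_j$ is $2\Lambda$-Lipschitz in the sup norm, so
$$\Phi(r)\le4\Lambda(1+\log|\mathcal R_0|)\le\rho\qquad\text{for all }r\in\mathcal R.\tag{13}$$
Put $T_k=\sum_{j<k}\hat g_j(q_j)$. Taking $r=0$ in (13) gives
$$\tfrac{\alpha_L}4\sum_{j<k}\|q_j\|_j^2\le T_k+\rho.\tag{14}$$
In particular, $S_k\ge T_k+2\rho\ge\rho$ on every sample path.

**Size of the working reward.** Let $Z\ge e^{\Phi(0)/(4\Lambda)}$ be the normalizer of $p_k$. The function $\Phi$ is concave, and the entropy of $p_k$ is at most $\log|\mathcal R_0|$. Therefore
$$\Phi(q_k)\ge\mathbb E_{p_k}\Phi=4\Lambda\big(\log Z-{\rm Ent}(p_k)\big)\ge\Phi(0)-\rho.$$
Also $\Phi(0)\ge-T_k$. Applying (13) at $q_k/2\in\mathcal R$ gives
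$$\rho\ge\frac{\Phi(q_k)+\Phi(0)}2+\frac{\alpha_L}{16}\sum_{j<k}\|q_k\|_j^2\ge-T_k-\frac\rho2+\frac{\alpha_L}{16}\sum_{j<k}\|q_k\|_j^2.$$
Thus
$$\alpha_L\sum_{j<k}\|q_k\|_j^2\le16S_k.\tag{15}$$

**Population bounds.** Apply (7) to family (a), use AM–GM, and sum over stages. For $q'_j\equiv q_j$ or $q'_j\equiv0$, all $r\in\mathcal R$ and all $k\le K+1$,
$$\Big|\sum_{j<k}\big[(g_j-\hat g_j)(r)-(g_j-\hat g_j)(q'_j)\big]\Big|\le\frac{\alpha_L}8\sum_{j<k}\|r-q'_j\|_j^2+\rho.\tag{16}$$
Adding (13) and (16) with $q'_j=q_j$ proves the first assertion of the lemma.

By (13), $\sum_{j<k}\hat g_j(q_k)\le S_k$. Then (16) with $r=q_k$ and $q'_j=0$, together with (15), gives the first bound in (10). The other two bounds follow from (8) for family (b):
$$\sum_{j<k}c(\pi_j)\le2\sum_{j<k}\hat c_j+6HML\le2S_k,$$
$$\sum_{j<k}Y_{k,j}\le H(1+\alpha_L)^2\Big(2\sum_{j<k}\|q_k\|_j^2+3HL\Big)\le32\Lambda S_k+3\Lambda^2L\le33\Lambda S_k.$$

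Finally, take $r=0$ and $q'_j=q_j$ in (16) and use (14). This gives $T_k\le\sum_{j<k}g_j(q_j)+(T_k+\rho)/2+\rho$, that is, $T_k\le2\sum_{j<k}g_j(q_j)+3\rho$. By (8), $\sum_{j<k}\hat c_j\le2\sum_{j<k}c(\pi_j)+2\rho$. Adding these two bounds proves (11). ∎

### B.3 Proof of the Policy-Planning Bound

Within episode $k$, all value functions refer to the reward $u=u_{q_k}$. We write $\bar V_h={\rm soft}_h\bar Q_h$ and $Y_j=Y_{k,j}$. Define
$$X_k=\sum_hw_{k,h}(z_{k,h}),\qquad\xi_k=\min\Big\{3\,\mathbb E_kX_k,\ \frac{2\,\mathbb E_kX_k^2}{\min\{\tau,M\}}\Big\}.$$

#### B.3.1 Technical Lemmas

The first lemma verifies the hypothesis of Lemma 1.

**Lemma 6 (Optimism).** At every stage $h$ reached by the backward loop of episode $k$,
$$Q_h^*\le\bar Q_h\le u_h+P_h\bar V_{h+1}+w_{k,h}.$$

The second shows that the gain from a switch pays for the roll-in.

**Lemma 7 (Gain from a switch).** Suppose episode $k$ switches at $h$. For $j<k$, let
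$$\Delta_j=\mathbb E_{\pi_j}(V_h^*-V_h^{\pi_j})(s_h),\qquad\ell_j=\mathbb E_{\pi_j}(V_h^*-V_h^\sigma)(s_h).$$
Then
$$\frac1{k-1}\sum_{j<k}\Big[g_j(q_k)+\frac{2Y_j}\Lambda+2c(\pi_j)-\frac{\Delta_j}2+2\ell_j\Big]\le\xi_k.$$

The third sums the errors over episodes.

**Lemma 8 (Sum of widths).** For every $\lambda>0$,
$$\sum_k\mathbb E_kX_k\le C\sqrt{DS^*},\qquad\sum_k\mathbb E_kX_k^2\le CH^2(\lambda+M^2L)d_\lambda.$$

#### B.3.2 Proof of Lemma 5

In an episode without a switch, $r_k=q_k$, and the summand equals $V_1^*(s_1)-V_1^\sigma(s_1)$. By Lemmas 6 and 1, it is at most $\xi_k$.

In an episode with a switch, $r_k=0$ and $\inf_\pi G(\pi,0)=\inf_\pi c(\pi)=0$. The policies $\pi_k$ and $\pi_I$ agree before the switching stage, so $J_u(\pi_k)=J_u(\pi_I)+\Delta_I-\ell_I$. Put $U_j=\mathbb E_{\pi_j}\sum_hu_h(z_h)$. The summand is then
$$G(\pi_k,q_k)=\widehat A(q_k)-U_I+c(\pi_I)-\Delta_I+\ell_I.$$

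The five processes in family (d) are $U_I$, $U_I^2$, $c(\pi_I)$, $\Delta_I$ and $\ell_I$, each set to zero in episodes without a switch. On every sample path, $|U_I|\le M$ and the last three lie in $[0,4HM]$.

Let $\sum'$ denote a sum over the switching episodes $k\le n$. By (7), AM–GM, (8) and $U_j^2\le Y_j$,
$${\sum}'(\mathbb E_kU_I-U_I)\le\frac1\Lambda{\sum}'U_I^2+2\Lambda L\le\frac2\Lambda{\sum}'\mathbb E_kY_I+5\Lambda L.$$
Applying (8) to the other three processes gives
$${\sum}'G(\pi_k,q_k)\le{\sum}'\mathbb E_k\Big[g_I(q_k)+\frac{2Y_I}\Lambda+2c(\pi_I)-\frac{\Delta_I}2+2\ell_I\Big]+C\rho.$$
By Lemma 7, this is at most $\sum'\xi_k+C\rho$.

The sum over all $k\le n$ is therefore at most $\sum_{k\le K}\xi_k+C\rho$. Lemma 8 completes the proof. ∎

#### B.3.3 Proofs of the Technical Lemmas

We use two elementary facts. First, if $0\le x\le M$ and $x\le p+p'$ with $p,p'\ge0$, then $x^2\le xp+Mp'$. By AM–GM,
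$$x^2\le p^2+2Mp'.\tag{17}$$
Second, write $V_h^{\pi_j}=b_j-\zeta_j$, where $b_j(s)$ is the expected remaining shaped reward and $\zeta_j(s)\ge0$ is the expected remaining KL cost. By Jensen's inequality and nonnegativity of KL,
$$\mathbb E_{\pi_j}b_j(s_h)^2\le Y_j,\qquad\mathbb E_{\pi_j}\zeta_j(s_h)\le c(\pi_j).\tag{18}$$
Sums over $j$ below run over $j<k$.

*Proof of Lemma 6.*

**The tests.** Fix $v\in\mathcal V_{h+1}$. By Assumption 2, $f^\circ=u_h+P_hv$ belongs to $\mathcal F_h$. The targets are $y_j=f^\circ(z_{j,h})+\nu_j$, where $\nu_j=v(s_{j,h+1})-P_hv(z_{j,h})$.

By construction, $\sum_jv(s_{j,h+1})^2\le2B_k$. So (7) for family (c) gives
$$\Big|\sum_je(z_{j,h})\nu_j\Big|\le\sqrt{2B_kL}+ML\le\beta_k\qquad(e\in\mathcal W_h),\tag{19}$$
$$2\Big|\sum_je(z_{j,h})\nu_j\Big|\le\frac12\sum_je(z_{j,h})^2+10M^2L\qquad(e\in\mathcal F_h-\mathcal F_h).$$
Both bounds are trivial at $h=H$, where $v=0$. For $f\in\mathcal F_h$ and $e=f-f^\circ$, the second bound yields
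$$\sum_j(f(z_{j,h})-y_j)^2-\sum_j(f^\circ(z_{j,h})-y_j)^2\ge\frac12\sum_je(z_{j,h})^2-10M^2L.\tag{20}$$
By (19) and (20), the pair $(f^\circ,v)$ passes.

Conversely, suppose $(f,v)$ passes. Then (5) and (20) give $\sum_je(z_{j,h})^2\le40M^2L$. Approximating $f$ and $f^\circ$ by net points gives some $e'\in\mathcal W_h$ with $|e|\le e'e+4M/K$ pointwise. By (4) and (19),
$$\sum_j|e(z_{j,h})|\le2\beta_k+4M\le3\beta_k.$$
Hence $|f-f^\circ|\le w_{k,h}$. Every $v\in\mathcal V_{h+1}$ satisfies $v\le\bar V_{h+1}$, so
$$f\le u_h+P_h\bar V_{h+1}+w_{k,h}\qquad\text{for all }f\in\mathcal C_h.\tag{21}$$

**The optimal value survives.** We show by backward induction that $V_{h+1}^*\in\mathcal V_{h+1}$ at every stage $h$ that is reached. This is clear for $h=H$. If it holds at $h$, then $Q_h^*\in\mathcal C_h$ by the previous step, and $V_h^*=v_{Q_h^*}$.

Suppose the loop continues to $h-1$. No switch occurred at $h$, so $\sum_j(V_h^*(s_{j,h}))_+^2\le B_k$. For the negative part, $V_h^*\ge V_h^{\pi_j}$ implies $(V_h^*)_-\le|b_j|+\zeta_j$. By (17), (18) and (10),
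$$\sum_j\mathbb E_{\pi_j}(V_h^*(s_h))_-^2\le\sum_j\big(Y_j+2Mc(\pi_j)\big)\le37\Lambda S_k.$$
By (8), $\sum_j(V_h^*(s_{j,h}))_-^2\le74\Lambda S_k+3M^2L\le B_k$. Thus $V_h^*\in\mathcal V_h$, which completes the induction.

Since $Q_h^*\in\mathcal C_h$, we have $\bar Q_h\ge Q_h^*$. The right side of (21) is at least $Q_h^*\ge-M$, so (21) also holds for ${\rm clip}\,f$. Taking the supremum over $f$ proves the upper bound. ∎

*Proof of Lemma 7.* Let $f\in\mathcal C_h$ trigger the switch, and put $O_j=\mathbb E_{\pi_j}[(\bar V_h-V_h^*)(s_h)^2]$. Since $v_f\le\bar V_h$,
$$(v_f)_+\le\big[|b_j|+(\bar V_h-V_h^*)\big]+(V_h^*-V_h^{\pi_j}).$$
By (17) and (18), $\mathbb E_{\pi_j}(v_f(s_h))_+^2\le2Y_j+2O_j+2M\Delta_j$. The switching condition, (8) and (10) now give
$$800\Lambda S_k<\sum_j(v_f(s_{j,h}))_+^2\le133\Lambda S_k+4\sum_jO_j+4M\sum_j\Delta_j.$$
As $\Lambda\ge M$, it follows that
$$\frac12\sum_j\Delta_j\ge83S_k-\frac1{2M}\sum_jO_j.$$
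On the other hand, (10) gives $\sum_j[g_j(q_k)+2Y_j/\Lambda+2c(\pi_j)]\le74S_k$. So the average in the lemma is at most the average of $2\ell_j+O_j/(2M)$.

Under $\mathbb E_k$, episode $k$ follows a uniformly chosen $\pi_j$ until it reaches $s_h$, and then follows $\sigma$. Lemmas 6 and 1 therefore give two bounds:

- The average of $2\ell_j$ is at most $\min\{2\mathbb E_kX_k,\ \mathbb E_kX_k^2/\tau\}$.
- The average of $O_j/(2M)$ is at most $\min\{\mathbb E_kX_k,\ \mathbb E_kX_k^2/(2M)\}$. The first entry uses $\bar V_h-V_h^*\le2M$, and the second uses Jensen's inequality.

Their sum is at most $\xi_k$. ∎

*Proof of Lemma 8.* Fix $h$. Let $\beta=3\max_k\beta_k$ and $d^{(h)}=\dim_K(\mathcal F_h,M^2/K^2)$.

For $\epsilon\ge M/K$, consider the episodes with $w_{k,h}(z_{k,h})>\epsilon$. Each has a witness $e_k\in\mathcal F_h-\mathcal F_h$ with $|e_k(z_{k,h})|>\epsilon$ and $\sum_{j<k}|e_k(z_{j,h})|\le\beta$.

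Place these episodes, in order, into $\lceil\beta/\epsilon\rceil$ buckets. Episode $k$ goes into a bucket whose current members $j$ satisfy $\sum|e_k(z_{j,h})|\le\epsilon$. Such a bucket exists by averaging.

Within that bucket, $\sum e_k(z_{j,h})^2\le\epsilon^2$. So the ratio in Definition 1, computed along the bucket, is at least $\epsilon^2/(M^2/K^2+\epsilon^2)\ge1/2$. Each bucket therefore has at most $2d^{(h)}$ members. Integrating over $\epsilon$ gives
$$\sum_kw_{k,h}(z_{k,h})\le M+\int_{M/K}^{4M}2d^{(h)}\Big(\frac\beta\epsilon+1\Big)d\epsilon\le M+2d^{(h)}\big(\beta\log(4K)+4M\big).$$
Apply (8) to family (d) and sum over $h$. Since $\beta=123\sqrt{\Lambda S^*L}$ and $ML\le\sqrt{\Lambda S^*L}$, we obtain
$$\sum_k\mathbb E_kX_k\le CHd\log(4K)\sqrt{\Lambda S^*L}=C\sqrt{DS^*}.$$

For the second bound, the squared-error constraint and $w_{k,h}\le4M$ give
$$w_{k,h}(z)^2\le(\lambda+40M^2L)\min\Big\{1,\sup_{e\in\mathcal F_h-\mathcal F_h}\frac{e(z)^2}{\lambda+\sum_{j<k}e(z_{j,h})^2}\Big\}.$$
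Hence $\sum_kw_{k,h}(z_{k,h})^2\le(\lambda+40M^2L)\dim_K(\mathcal F_h,\lambda)$. Apply (8) to the squared widths, and use $X_k^2\le H\sum_hw_{k,h}(z_{k,h})^2$. ∎

## Appendix C. Proof of Corollary 1

Concavity of $\mathcal L(\pi,\cdot)$ gives $\mathcal L(\pi,\bar r_K)\ge K^{-1}\sum_k\mathcal L(\pi,r_k)$. So $\Gamma\le{\rm Regret}(K)/K$ for any algorithm. The sample sizes follow by making each term of Theorem 1 a small multiple of $K\epsilon$.

Now let $\tau=0$. We have $\inf_\pi\mathcal L(\pi,\bar r_K)\le\mathcal L(\pi^E,\bar r_K)\le0$. Therefore $\mathcal L(\bar\pi_K,tr)\le\Gamma$ for all $t\in(0,1]$, which means
$$J_r(\pi^E)-J_r(\bar\pi_K)\le\Gamma/t+t\,\psi_{\bar\pi_K}(r).$$
Taking the infimum over $t\in(0,1]$ proves the claim. ∎

## Appendix D. Proof of Theorem 2

Here $\alpha_E=\alpha_L=1$, and the actions are labeled $+$ and $-$. Each part uses two instances indexed by $\theta=\pm1$, together with two standard facts.

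- For $0\le\epsilon\le1/2$, the KL divergence between Bernoulli laws with means $(1\pm\epsilon)/2$ is at most $4\epsilon^2$.
- Suppose the two laws of the data have KL divergence at most $1/50$, so their total variation distance is at most $0.1$ by Pinsker's inequality. If the two gaps of every possible output sum to at least $\gamma$, then one instance has expected gap at least $0.45\gamma$.

**Part (a).** Let $r_1^\circ(s_1,\pm)=\pm1$, and let $r^\circ$ vanish elsewhere. Both actions lead to an absorbing state. The expert's first action has mean $\theta\epsilon$, where $\epsilon=1/(15\sqrt N)$, and its later actions are uniform. Only the demonstrations depend on $\theta$, so the KL divergence is at most $4N\epsilon^2\le1/50$.

Let $\mu$ be the mean first action of $\hat\pi$, and write $\hat r=\hat tr^\circ$. Up to terms free of $t$,
$$\mathcal L(\hat\pi,tr^\circ)=t(\theta\epsilon-\mu)-t^2.$$
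The maximizer lies in $[-1,1]$, so
$${\rm Gap}(\hat\pi,\hat r)\ge\sup_r\mathcal L(\hat\pi,r)-\mathcal L(\hat\pi,\hat r)=\tfrac14(\theta\epsilon-\mu-2\hat t)^2.$$
The sum over $\theta$ is at least $\epsilon^2/2$, which proves (a).

**Part (b).** The construction places a bandit problem on a branch that is reached with probability of order $\tau$. On the main branch, the expert outperforms the regularized optimal policy by just enough to keep the adversary at $r^\circ$.

*Construction.* Let $p=\tau/50$ and $\epsilon=1/(2\sqrt{\tau K})\le1/2$.

- From $s_1$, either action leads to $x$ with probability $p$, and to an absorbing state $o$ otherwise.
- From $x$, the next state is $y_+$ or $y_-$. The probability of $y_+$ is $1/2$ under action $-$, and $(1+\theta\epsilon)/2$ under action $+$.
- The reward $r^\circ$ vanishes except for $r_3^\circ(y_\pm,\cdot)=\pm1$ and $r_3^\circ(o,\pm)=\pm\tau$.
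- The expert plays $-$ at $x$, plays $+$ at $o$ in stage 3, and is uniform elsewhere.

The law of the demonstrations does not depend on $\theta$. Every episode reaches $x$ with probability $p$, whatever the policy. By the chain rule, the KL divergence between the two laws of the data is at most $4Kp\epsilon^2=1/50$.

*The adversary's best response.* Let $\pi^\theta$ be the optimal regularized policy for $u_{r^\circ}$. At $o$ in stage 3, its action has mean $\tanh1$. Under every policy, $\mathbb E(r_3^\circ)^2=p+(1-p)\tau^2$. Hence for all $t\le1$,
$$\frac{d}{dt}\mathcal L(\pi^\theta,tr^\circ)\ge(1-p)\tau(1-\tanh1)-p\epsilon-2(p+\tau^2)\ge\tau(0.23-0.01-0.04-0.1)>0.$$
So $r^\circ$ maximizes $\mathcal L(\pi^\theta,\cdot)$ over $\mathcal R$. By (1) and (6),
$${\rm Gap}(\hat\pi,\hat r)\ge\mathcal L(\hat\pi,r^\circ)-\mathcal L(\pi^\theta,r^\circ)\ge p\tau\,{\rm KL}\big(\hat\pi_2(\cdot|x)\,\|\,\pi_2^\theta(\cdot|x)\big),$$
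where the right side is averaged over the components of $\hat\pi$.

*Testing.* The two optimal action values at $x$ differ by $\theta\epsilon$, so $\pi_2^\theta(+|x)=1/(1+e^{-\theta\epsilon/\tau})$. For any distribution $\nu$ on the actions, Jensen's inequality gives
$$\sum_\theta{\rm KL}\big(\nu\|\pi_2^\theta(\cdot|x)\big)\ge-2\log\sum_a\sqrt{\pi_2^{+1}(a|x)\,\pi_2^{-1}(a|x)}=2\log\cosh\frac\epsilon{2\tau}.$$
For $y\ge0$ we have $\log\cosh y\ge\min\{y^2,y\}/4$. The two gaps therefore sum to at least
$$\frac{p\tau}2\min\Big\{\frac{\epsilon^2}{4\tau^2},\frac\epsilon{2\tau}\Big\}\ge\frac1{1600}\min\Big\{\frac1{\tau K},\sqrt{\frac\tau K}\Big\}.$$
This proves (b). ∎

**Proof of Remark 3.** In the construction of part (b), take $\tau=0$, $p=1$, $\epsilon=1/(15\sqrt K)$ and $\mathcal R=\{r^\circ\}$. The KL divergence is at most $4K\epsilon^2\le1/50$, and the two gaps of any output sum to $\epsilon$. So one instance has expected gap $\Omega(K^{-1/2})$, and hence expected regret $\Omega(\sqrt K)$. ∎
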